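# On the Limits of Lossless Joint Source-Channel Coding by Linear Codes Without Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear code is usually matched to an asymmetric channel by a nonlinear quantization. This paper asks whether the bias of the source can do that job instead. For a Bernoulli($p$) source with $0<p<1/2$, and a binary-input discrete memoryless channel whose optimal input is not uniform, it is shown that the best affine encoders always exceed the uniform-input rate and never reach capacity. The gap to capacity is $p^{\kappa+o(1)}$ as $p\to0$, with an explicit single-letter exponent $\kappa\in(0,1)$. For $p$ in an explicit interval next to $1/2$, the limit is found exactly and systematic encoders are optimal.

## I. Introduction

When its input is uniformly distributed, a binary linear code emits symbols that are either uniform or constant. It therefore cannot exceed the mutual information $C_u$ of the uniform input, which may be smaller than the capacity $C$ [1]. The usual remedy is to follow the code by a nonlinear quantization [2], [3]. Yang and Qiu [4] carried this remedy over to lossless joint source-channel coding. Their encoder consists of an interleaved linear code, a random offset and a quantization, and it is limit-approaching for general sources and channels when the code has a good joint spectrum (see also [5]). On symmetric binary-input channels the quantization can be dropped [6], [7].

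In joint coding, however, the input of the code is the source itself, and a sum of biased symbols is again biased. Schemes that send the source uncoded and then append parity symbols can profit from this bias [8], [9]. To our knowledge, no converse limits what other linear codes can gain from it. For an analogous question in lossy compression, see [10].

Can the bias of the source replace the quantization? We answer this question for a Bernoulli($p$) source and a binary-input discrete memoryless channel with $C_u<C$. Let $C_{\rm lin}(p)$ be the largest source entropy per channel use that affine encoders can transmit. We prove that $C_u<C_{\rm lin}(p)<C$ for all $0<p<1/2$. We then determine the exact exponent of $C-C_{\rm lin}(p)$ as $p\to0$, and the exact value of $C_{\rm lin}(p)$ for $p$ near $1/2$. For the same source and a channel whose input alphabet is any finite abelian group, we determine the limit of $C_{\rm lin}(p)$ as $p\to0$.

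The direct part uses two ideas from group testing and sparse recovery. One is to classify competing sequences by their overlap with the true one [11], [12], and the other is to use nearly constant column weights [13]. First-order results of the type $C_{\rm lin}(p)\to C$ are within reach of those methods. The converse starts from the fact that the output of a good code is close to the optimal output distribution in divergence [14]. The main work is to show, with the right exponent, how far from that distribution the output of a linear code must stay.

## II. Affine Encoders, Divergence and Equivocation

We begin with some definitions. Logarithms are natural. The channel $W$ has input alphabet $\mathrm{GF}(2)$, a finite output alphabet without unused letters, and output distributions $W_0\ne W_1$. Put $\Delta=\frac12\|W_0-W_1\|_1$. Let $I(a)$ be the mutual information of a Bernoulli($a$) input, and let $\pi$ be its maximizer. Thus $C=I(\pi)$ and $C_u=I(1/2)$.

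We assume $\pi\ne1/2$ and label the inputs so that $\pi<1/2$. In particular, the supports of $W_0$ and $W_1$ intersect. Put
$$
Q=(1-\pi)W_0+\pi W_1,\qquad Q'=\pi W_0+(1-\pi)W_1,\qquad Q_u=\tfrac12(W_0+W_1).
$$
We use two known facts: $D(W_0\|Q)=D(W_1\|Q)=C$ [2], and $\pi\ge1/e$ [15], [16].

The source $V=(V_1,\dots,V_n)$ is i.i.d. Bernoulli($p$), with $0<p\le1/2$ and entropy $h=h(p)$ per symbol. We write $\theta=1-2p$ and $L=h/p$, so that $\ln(1/p)\le L\le\ln(e/p)$. An *affine encoder* $\varphi$ is a map
$$
X_i=b_i+\sum_{j\in R_i}V_j,\qquad 1\le i\le m.
$$
We call $R_i$ a *row* and $N_j=\{i:j\in R_i\}$ a *column*. Every realization of the encoder of [4] has this form once the quantization is removed. With $Y=Y^m$ the channel output, define the *divergence*, the *equivocation* and their sum by
$$
\mathsf D=D(P_Y\|Q^m),\qquad \mathsf H=H(V|Y),\qquad \mathcal E=\mathsf D+\mathsf H .
$$

Finally, $C_{\rm lin}(p)$ is the supremum of $\liminf nh/m_n$ over all sequences of affine encoders whose block error probability under optimal decoding tends to zero. A random choice of encoder gains nothing, because some realization is as good as the average.

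**Proposition 1.** *Every affine encoder satisfies*
$$
mC-nh=\mathsf D-\mathsf H, \tag{1}
$$
$$
\mathsf D=\sum_iD(P_{Y_i}\|Q)+\sum_iI(Y_i;Y^{i-1}). \tag{2}
$$
*Moreover, $D(P_{Y_i}\|Q)\ge2\Delta^2(EX_i-\pi)^2$. If $Z\to X_i\to Y_i$ is a Markov chain and $A$ is a nonconstant real function of $Z$, then*
$$
I(Z;Y_i)\ge2\Delta^2\operatorname{Var}E[X_i|Z]\ge2\Delta^2\frac{\operatorname{Cov}(X_i,A)^2}{\operatorname{Var}A}. \tag{3}
$$

*Proof:* Every input word $x$ has $D(W^m(\cdot|x)\|Q^m)=mC$. Hence $I(V;Y)=mC-\mathsf D$, which is (1). The rest follows from the chain rule, Pinsker's inequality and the Cauchy–Schwarz inequality. ∎

**Proposition 2.** *With infima over the affine encoders of all lengths $n\ge1$ and $m\ge0$,*
$$
\frac h{C_{\rm lin}(p)}=\inf_\varphi\frac{m+\mathsf H/C_u}{n}, \tag{4}
$$
$$
\frac C{C_{\rm lin}(p)}-1=\inf_\varphi\frac{\mathsf D+(C/C_u-1)\mathsf H}{nh}. \tag{5}
$$

*Proof:* Fano's inequality gives "$\ge$" in (4). For the other direction, apply $\varphi$ to $t$ source blocks, and call the channel output $y$. Then send $l=\lceil t(\mathsf H+\epsilon)/C_u\rceil$ further symbols $x'(v)$, produced from the whole source word by a uniformly random affine map. Call their output $y'$. Source symbols left over from the blocks enter only this second part.

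As in [4, Lemma 2], decode to the unique $v$ with
$$
P(v|y)\prod_i\frac{W(y_i'|x_i'(v))}{Q_u(y_i')}\ge t .
$$
The true word passes with probability tending to one, by the law of large numbers. By pairwise independence and Markov's inequality, some wrong word passes with probability at most $1/t$. This proves (4), and (5) follows from (1). ∎

Next we define the exponent. Put
$$
\lambda=-\tfrac12\ln(1-2\pi),\qquad \nu=\lambda/C,\qquad \ell=Q'/Q,\qquad \beta=E_Q\ell^2>1,
$$
$$
B(s)=\sum_y\big[(1-\pi)W_1(y)^{1-s}W_0(y)^s+\pi W_0(y)^{1-s}W_1(y)^s\big],
$$
and
$$
\kappa_1=1-\nu\ln\beta,\qquad \kappa_2=\sup_{0<s<1}\{-s-\nu\ln B(s)\},\qquad \kappa=\min\{\kappa_1,\kappa_2\}. \tag{6}
$$

**Proposition 3.** *Let $\beta_*=\max\{\beta^2,\ \beta^{-1}E_Q\ell^3\}$. Then $\nu\ln\beta_*<1$, and hence $1/2<\kappa_1<1$. Also $\kappa_2>0$.*

*Proof:* We have $E_Q[\ell^3-\ell^2]=E_Q[(\ell-1)^2(\ell+1)]$. Since $\ell+1\le1/\pi$ and $2\le1/\pi$, it follows that $\ln\beta_*\le(\beta-1)/\pi$.

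Let $u=W_1/Q\le1/\pi$, so that $\ell-1=\frac{1-2\pi}{1-\pi}(u-1)$. The function $(u\ln u-u+1)/(u-1)^2$ is decreasing. Therefore
$$
C=E_Q[u\ln u-u+1]\ge(\beta-1)\frac{\pi(\pi-1-\ln\pi)}{(1-2\pi)^2},
$$
and
$$
\nu\ln\beta_*\le\frac{\lambda(1-2\pi)^2}{\pi^2(\pi-1-\ln\pi)}.
$$
On $[1/e,1/2)$ the numerator is decreasing, and its value at $1/e$ is below $0.0465$. The denominator has second derivative $6\pi-5-2\ln\pi\le0$ and exceeds $0.0482$ at both endpoints. So the ratio is below one.

If $B(0+)<1$, then clearly $\kappa_2>0$. Otherwise the derivative of $-\ln B$ at zero is
$$
(1-\pi)D(W_1\|W_0)+\pi D(W_0\|W_1)\ge D(W_1\|Q)+D(W_0\|Q)=2C,
$$
by convexity. Since $2\nu C=2\lambda>1$, again $\kappa_2>0$. ∎

Let $\xi_t$ be the parity of a Poisson process of rate $\lambda$, so that $\xi_1$ is Bernoulli($\pi$). Let $\tilde Y$ be the channel output for the input $\xi_1$. Denote by $\tilde W_t(\cdot|x)$ the output distribution for the input $x+\xi_1-\xi_t$. Thus $\tilde W_0(\cdot|0)=Q$ and $\tilde W_0(\cdot|1)=Q'$.

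**Proposition 4.** *The function $J(t)=I(\xi_t;\tilde Y)$ is convex, and $J(t)<tC$ for $0<t<1$.*

*Proof:* Split $\xi_1$ into $N$ i.i.d. increments $\zeta_1,\dots,\zeta_N$. By independence and symmetry,
$$
J\big(\tfrac{j+1}N\big)-J\big(\tfrac jN\big)=I(\zeta_N;\tilde Y,\zeta_1,\dots,\zeta_j),
$$
which is nondecreasing in $j$. Convexity follows by continuity. Now $J(0)=0$, $J(1)=C$, and $J'(0)=\lambda D(Q'\|Q)\le\lambda\ln\beta<C$. So $J$ is not linear, and it lies strictly below its chord. ∎

## III. Lossless Joint Source-Channel Coding Without Quantization

By (5), the gap $C-C_{\rm lin}(p)$ equals $\inf_\varphi\mathcal E/(nh)$ up to factors depending only on $W$. In this section we estimate this infimum. We need four lemmas, of which the first is the direct part.

**Lemma 1.** *For every $\epsilon>0$ and all sufficiently small $p$, some linear encoder has $\mathcal E\le np^{1+\kappa-3\epsilon}$.*

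*Proof of Lemma 1:* Choose $s,\eta\in(0,1)$ such that $B'=B(s)+\eta^s+\eta^{1-s}$ satisfies $B'<1$ and $-s-\nu\ln B'\ge\kappa_2-\epsilon$. Small constants $\delta$ and then $\tau$, independent of $p$, are chosen below. We then take $p$ small and finally let $n\to\infty$. In this proof, $o(\cdot)$ and "with high probability" (w.h.p.) refer to the last limit.

*The code.* Take $d=\lceil\nu L\rceil$ layers of $r=\lceil np/\lambda\rceil$ rows. Each source symbol enters one uniformly chosen row in each layer, all choices being independent. Keep the first $m=\lfloor nh/C\rfloor$ rows, and put $b=0$. For large $n$, every column has size $d-1$ or $d$. By (1) we have $\mathsf D\le\mathsf H$, so it suffices to bound the average of $\mathsf H$.

Let $S$ be the support of $V$, let $k=|S|$, and let $x(T)$ be the codeword of the word with support $T$. W.h.p. $k=np+o(n)$, and the joint type of $(X,Y)$ tends to the law of $(\xi_1,\tilde Y)$. For each $j$, the sums $X_i+V_j$ with $i\in N_j$ converge in law to independent Bernoulli($\pi$) variables. These are the usual Poisson limits for balls in bins.

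The average of $\mathsf H$ is at most $\ln(n+1)+E\ln Z$, where
$$
Z=\sum_{|T|=k}\frac{W^m(Y|x(T))}{W^m(Y|x(S))}
$$
is the reciprocal of the posterior probability of $S$ given $Y$, $k$ and the code. Since $EZ\le2^n$, Jensen's inequality shows that an event of probability $o(1)$ contributes $o(n)$ to $E\ln Z$. Hence bounds on $Z$ need only hold w.h.p.

*Expansion.* Place the entries of $a$ given columns one at a time. The probability that at least $\delta da$ of them fall in a row already occupied is at most $2^{da}(a/r)^{\delta da}$. The union bound over all sets of $a\le3\tau np$ columns gives
$$
\sum_a\Big[\frac{e\lambda}p\,2^d\,(a/r)^{\delta d-1}\Big]^a\le\sum_a(a/r)^a=o(1),
$$
provided that $\tau$ is small in terms of $\delta$ and that $p$ is small.

Fix a constant $K_0$ and choose $\delta$ so that $(eK_0^2)^{\delta d}\le p^{-\epsilon}$ for small $p$. Then w.h.p., for all $|A|\le3\tau np$ and all weights $w_i\in[1/K_0,K_0]$,
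$$
\prod_{i:\,x_i(A)=1}e^\delta w_i\le\prod_{j\in A}\Big(p^{-\epsilon}\prod_{i\in N_j}w_i\Big). \tag{7}
$$
We take $K_0$, depending on $W$ and $\eta$, large enough for both families of weights used below.

*Large overlaps.* Consider the sets $T$ with $|T\cap S|\ge(1-\tau)k$. Put
$$
w_i=\max\Big\{\eta,\frac{W(Y_i|X_i+1)}{W(Y_i|X_i)}\Big\},\qquad \Gamma_j=\prod_{i\in N_j}w_i .
$$
Apply (7) to $A=T\triangle S$, and note that $|T\setminus S|=|S\setminus T|$. These sets contribute at most $e^{\Xi_1}$ to $Z$, where
$$
\Xi_1=\sum_{j\in S}\ln(1+p^{-1-\epsilon}\Gamma_j)+\sum_{j\notin S}\ln(1+p^{1-\epsilon}\Gamma_j).
$$
Use $\ln(1+x)\le x^c/c$, with $c=s$ in the first sum and $c=1-s$ in the second. Both $E[\Gamma_j^s|V_j=1]$ and $E[\Gamma_j^{1-s}|V_j=0]$ are at most $(B')^{d-1}+o(1)$. Hence $E\Xi_1=O(np^{1+\kappa_2-2\epsilon})$.

*The remaining sets.* Let $T\cap S=A$, with $t=|A|/k<1-\tau$. Condition on $S$, on the columns indexed by $S$, and on $Y$. In each layer, the occupancy numbers of the columns in $T\setminus A$ are distributed as independent Poisson variables of mean $\lambda(1-t)$ conditioned on their sum. The conditioning event has probability $e^{-o(n)}$, uniformly in $A$. So the conditional mean of $W^m(Y|x(T))$ is at most
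$$
e^{o(n)}\prod_i\tilde W_t(Y_i|x_i(A)).
$$
There are at most $\binom n{k-|A|}\le e^{nh+o(n)}(2p)^{|A|}$ such sets $T$. Also $W^m(Y|X)/Q^m(Y)=e^{mC+o(n)}$ w.h.p. By Markov's inequality, the remaining part of $Z$ is w.h.p. at most
$$
e^{nh-mC+o(n)}\sum_{A\subseteq S,\ |A|<(1-\tau)k}(2p)^{|A|}e^{\iota(A)},\qquad
\iota(A)=\sum_i\ln\frac{\tilde W_t(Y_i|x_i(A))}{Q(Y_i)}. \tag{8}
$$
Here $nh-mC=O(1)$.

*Intermediate overlaps.* By Proposition 4, there is $\zeta>0$ with $J(t)\le tC-2\zeta$ on $[\tau,1-\tau]$. Given $S$, the variable $\iota(A)$ has mean $mJ(t)+o(n)$. It is a function of $O(m)$ independent placements and noise variables, and each of them changes it by at most a constant depending on $W$ and $\tau$.

By McDiarmid's inequality [17], $\iota(A)>m(tC-\zeta)$ has probability at most $e^{-cm}$, with $c>0$ independent of $p$. Since $m/k\to L/C$, which is large, w.h.p. this occurs for none of the at most $2^k$ sets $A$. Also $mtC\le|A|\ln(e/p)+o(n)$. So the terms of (8) with $t\ge\tau$ sum to at most $(1+2e)^ke^{-\zeta m+o(n)}\le1$.

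*Small overlaps.* For $t<\tau$, write
$$
\iota(A)=\sum_i\ln\frac{\tilde W_t(Y_i|0)}{Q(Y_i)}+\sum_{i:\,x_i(A)=1}\ln\frac{\tilde W_t(Y_i|1)}{\tilde W_t(Y_i|0)} .
$$
The first sum is at most $o(n)$, uniformly in $t$, because the type of $Y$ tends to $Q$. Each ratio in the second sum is at most $e^\delta\ell(Y_i)$ if $\tau$ is small. By (7), these terms of (8) sum to at most $e^{\Xi_2+o(n)}$, where
$$
\Xi_2=2p^{1-\epsilon}\sum_{j\in S}\prod_{i\in N_j}\ell(Y_i).
$$
Given $V_j=1$, the outputs in $N_j$ are asymptotically i.i.d. with law $Q'$, and $E_{Q'}\ell=\beta$. Hence $E\Xi_2=O(np^{2-\epsilon}\beta^d)=O(np^{1+\kappa_1-\epsilon})$.

Altogether $E\ln Z\le E\Xi_1+E\Xi_2+o(n)=O(np^{1+\kappa-2\epsilon})$, which proves the lemma. ∎

For the converse, we first bring an arbitrary encoder into a regular form. Call an encoder *$\delta$-matched* if $|EX_i-\pi|\le\delta$ for all $i$. Put
$$
\delta_0=(1-2\pi)/4,\qquad \rho_{ii'}=p|R_i\cap R_{i'}| .
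$$
From now on, $K$ denotes constants that depend only on $W$.

**Lemma 2.** *Let $0<p<1/2$.*

*(a) Every $\delta_0$-matched encoder satisfies, for every $U\subseteq\{1,\dots,n\}$,*
$$
p\sum_{j\in U}|N_j|\le K(\mathsf D+|U|h). \tag{9}
$$

*(b) Let $0<\delta\le\delta_0$. By deleting rows and fixing source symbols, any affine encoder $\varphi$ can be turned into a $\delta$-matched encoder $\varphi'$ of $n'$ symbols such that*
$$
(n-n')h\le\mathcal E(\varphi),\qquad \mathcal E(\varphi')\le K\delta^{-2}\mathcal E(\varphi),
$$
*and the rows and columns of $\varphi'$ satisfy*
$$
\max_j|N_j|\le KL,\qquad \sum_{i\ne i'}\rho_{ii'}^2\le KL\,\mathcal E(\varphi').
$$

*Proof of Lemma 2:* (a) We have $(-1)^{b_i}\theta^{|R_i|}=1-2EX_i\ge2\delta_0$. Hence $b_i=0$ and $p|R_i|\le K$. Since $\theta^{-2}\ge e^{4p}$,
$$
\operatorname{Var}E[X_i|V_U]=\tfrac14\theta^{2|R_i|}\big(\theta^{-2|R_i\cap U|}-1\big)\ge4\delta_0^2\,p|R_i\cap U| .
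$$
Fixing $V_U$ gives an affine encoder of the other symbols. Its divergence, averaged over $V_U$, is $\mathsf D+I(V_U;Y)\le\mathsf D+|U|h$. By (2), this average is at least $\sum_iI(V_U;Y_i)$. Now (3) gives (9).

(b) By Proposition 1, at most $K\delta^{-2}\mathsf D$ rows have $|EX_i-\pi|>\delta$. Deleting a row does not increase $\mathsf D$, and it increases $\mathsf H$ by at most $\ln2$. So an encoder can be made $\delta$-matched at the cost of a factor $K\delta^{-2}$ in $\mathcal E$.

Do this first with $\delta_0$. Let $U$ index the columns of size greater than $2KL$, with $K$ as in (9). Then (9) gives $|U|h\le\mathsf D$. On average, fixing $V_U$ at most doubles $\mathsf D$ and does not increase $\mathsf H$. Choose a value of $V_U$ that at most doubles $\mathcal E$, and make the resulting encoder $\delta$-matched.

It remains to bound $\sum\rho_{ii'}^2$. For $i\ne i'$,
$$
\operatorname{Cov}(X_i,X_{i'})=\tfrac14\big(\theta^{|R_i\triangle R_{i'}|}-\theta^{|R_i|+|R_{i'}|}\big)\in\big[4\delta_0^2\rho_{ii'},\ \rho_{ii'}\big].
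$$
Choose a function $\phi$ on the output alphabet with $E[\phi(Y_i)|X_i]=X_i$. The covariance matrix of the $\phi(Y_i)$ has nonnegative entries and row sums at most $K+p|R_i|\max_j|N_j|\le KL$. Thus $A_i=\sum_{i'<i}\rho_{ii'}\phi(Y_{i'})$ satisfies
$$
\operatorname{Cov}(X_i,A_i)\ge4\delta_0^2\sum_{i'<i}\rho_{ii'}^2,\qquad \operatorname{Var}A_i\le KL\sum_{i'<i}\rho_{ii'}^2 .
$$
Apply (3) with $Z=Y^{i-1}$, and sum over $i$ using (2). ∎

Correlations between pairs of rows are enough to prove a positive gap, but not to find its exponent. A source symbol enters about $\nu L$ rows, and the exponent $\kappa_1$ comes from the dependence that it creates among all of them together. The next lemma shows that no arrangement of the rows can cancel this dependence.

**Lemma 3.** *Let $\gamma>0$. If, along some sequence $p\to0$, there are affine encoders with $\mathcal E\le nh\,p^\gamma$, then $\gamma\le\kappa$.*

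*Proof of Lemma 3:* Fix a small $\epsilon>0$. Here $o(1)$ refers to $p\to0$, uniformly in the encoder. The sign $\lesssim$ hides powers of $L$ and constants depending on $W$ and $\epsilon$.

Apply Lemma 2(b) with $\delta=L^{-2}$. Then delete every row $i$ for which $\rho_{ii'}>L^{-4}$ for some $i'\ne i$. There are at most $L^8\sum\rho_{ii'}^2$ such rows. The number of source symbols has changed by a factor $1-o(1)$, and we call it $n$ again. We now have
$$
\mathcal E\lesssim np^{1+\gamma},\qquad \sum_{i\ne i'}\rho_{ii'}^2\lesssim np^{1+\gamma},\qquad \max_{i\ne i'}\rho_{ii'}\le L^{-4},\qquad \max_j|N_j|\le KL. \tag{10}
$$
Every row has $p|R_i|=\lambda+o(1)$, and (1) gives $m=(1+o(1))npL/C$. So the average column size is $(1+o(1))\nu L$.

*Local independence.* For a set $M$ of $O(L)$ rows, let
$$
\mathcal S(M)=\{w:|N_w\cap M|\ge2\}.
$$
By (10), $p|\mathcal S(M)|\le|M|^2L^{-4}=O(L^{-2})$. For $i\in M$, let $Z_i$ be the modulo-two sum of the $V_w$ with $w\in R_i\cap\mathcal S(M)$. The sums $X_i+Z_i$ involve disjoint sets of source symbols, so the following holds.

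> $(*)$ The variables $X_i+Z_i$, $i\in M$, are independent of each other and of $V_{\mathcal S(M)}$, and each is Bernoulli($\pi+O(L^{-2})$).

*Step 1: $\gamma\le\kappa_2$.* Put $d=\lceil(1+\epsilon)\nu L\rceil$. By Markov's inequality, at least $\epsilon n/3$ columns have size at most $d$. Let $N_j$ be one of them.

With probability $1-o(1)$, all symbols in $\mathcal S(N_j)\setminus\{j\}$ are zero. By $(*)$, the law of $(X_i+V_j)_{i\in N_j}$ is therefore pointwise at least half the i.i.d. Bernoulli($\pi$) law. Put $P_v(z,y)=\pi^z(1-\pi)^{1-z}W_{z+v}(y)$. The least error probability in guessing $V_j$ from $Y$ and all other source symbols is then at least
$$
\tfrac12\sum\min\{pP_1^{\otimes d},(1-p)P_0^{\otimes d}\}.
$$
Keep only the best type class $T$ on the common support of $P_0$ and $P_1$. This gives the lower bound $e^{-F}p^{o(1)}$, where, by the minimax theorem,
$$
F=\min_T\max\{L+dD(T\|P_1),\ dD(T\|P_0)\}=\sup_{0<s<1}\{(1-s)L-d\ln B(s)\}.
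$$
The function $B$ is bounded away from zero, so $F=(1+\kappa_2+O(\epsilon))L$. The chain rule gives
$$
\mathsf H\ge\sum_jH\big(V_j\,\big|\,Y,(V_w)_{w\ne j}\big), \tag{11}
$$
and each term is at least the corresponding error probability. Thus $\mathsf H\ge np^{1+\kappa_2+O(\epsilon)}$. Comparing with (10) and letting $\epsilon\to0$ gives $\gamma\le\kappa_2$.

*Step 2: predictors.* Suppose now that $\gamma>\kappa_1$. Redefine
$$
d=\lfloor(1-\epsilon)\nu L\rfloor,\qquad \sigma=p\beta^d,
$$
with $\epsilon$ so small that $p^\gamma/\sigma$ is at most a positive power of $p$. We will prove $\mathsf D\gtrsim np\sigma$, contradicting (10). By Proposition 3, $p\beta_*^d$ is also at most a positive power of $p$.

The columns of size greater than $d$ have total size at least $(\epsilon-o(1))\nu Ln$. By (9), they number at least $cn$, with $c=c(W,\epsilon)>0$. Moreover,
$$
\sum_j\ \sum_{i\ne i'\in N_j}\rho_{ii'}=p^{-1}\sum_{i\ne i'}\rho_{ii'}^2\lesssim np^\gamma .
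$$
Call $j$ *good* if $|N_j|>d$ and $\sum_{i\ne i'\in N_j}\rho_{ii'}\le\sigma$. At least $cn/2$ indices are good.

For a set of rows $M$ and a row $i\notin M$, put
$$
g(i,M)=p\sum_{w\in R_i:\ N_w\cap M\ne\emptyset}\beta^{|N_w\cap M|}.
$$
Let $j$ be good, with $N_j=\{i_1<i_2<\cdots\}$. Let $q$ be the least integer with $g(i_{q+1},\{i_1,\dots,i_q\})\ge\sigma$. The term $w=j$ shows that $q\le d$. Put $M_j=\{i_1,\dots,i_q\}$ and $i(j)=i_{q+1}$. Then
$$
p\sum_{w\in\mathcal S(M_j)}\beta^{|N_w\cap M_j|}\le\beta d\sigma,\qquad
\sigma\le g(i(j),M_j)\le\beta(d+1)\sigma . \tag{12}
$$
For the first inequality, charge each $w$ to the last row of $N_w\cap M_j$ and use the minimality of $q$. For the last one, note in addition that the terms with $|N_w\cap M_j|=1$ contribute at most $\beta\sigma$, because $j$ is good.

For each row $i$, define
$$
F_i=\{j\text{ good}:i(j)=i\}\subseteq R_i,\qquad
\Lambda_j=\prod_{i'\in M_j}\ell(Y_{i'}),\qquad A_i=\sum_{j\in F_i}\Lambda_j .
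$$
The predictor $A_i$ is a function of $Y^{i-1}$.

*Step 3: the covariance.* Let $j\in F_i$, and write $g=g(i,M_j)$. Use $(*)$ with $M=M_j\cup\{i\}$ and $\mathcal S=\mathcal S(M)$. Since $E_Q\ell=1$ and $E_{Q'}\ell=\beta$,
$$
E[\Lambda_j|V_{\mathcal S}]=(1+o(1))\,\beta^{|\{i'\in M_j:\,Z_{i'}=1\}|}.
$$
Hence, by (12),
$$
E\Lambda_j\le(1+o(1))\prod_{w\in\mathcal S}\big(1+p\beta^{|N_w\cap M_j|}\big)=1+o(1).
$$
The indices in the sum defining $g$ are exactly those of $R_i\cap\mathcal S$. Therefore $EZ_i\le g/\beta$. Keeping only the events on which a single symbol of $\mathcal S$ equals one gives $E[Z_i\Lambda_j]\ge(1-o(1))g$.

Given $V_{\mathcal S}$, the variables $X_i$ and $\Lambda_j$ are independent. Thus
$$
\operatorname{Cov}(X_i,\Lambda_j)=(1-2\pi+o(1))\operatorname{Cov}(Z_i,\Lambda_j)\ge\big((1-2\pi)(1-1/\beta)-o(1)\big)g .
$$
Summing over $j$, we obtain
$$
\operatorname{Cov}(X_i,A_i)\gtrsim|F_i|\sigma. \tag{13}
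$$

*Step 4: the variance.* Let $j,j'\in F_i$, possibly equal. Use $(*)$ with $M=M_j\cup M_{j'}$ and $\mathcal S=\mathcal S(M)$. Since $E_Q\ell^2=\beta$ and $E_{Q'}\ell^2\le\beta\beta_*$,
$$
E[\Lambda_j\Lambda_{j'}|V_{\mathcal S}]\le(1+o(1))\,\beta^{|M_j\cap M_{j'}|}\prod_{w\in\mathcal S:\,V_w=1}\mu_w, \tag{14}
$$
where
$$
\mu_w=\beta_*^{|N_w\cap M_j\cap M_{j'}|}\,\beta^{|N_w\cap(M_j\triangle M_{j'})|}\le\beta^{|N_w\cap M_j|}(\beta_*/\beta)^d .
$$
By (12), the sum of $p\mu_w$ over $\mathcal S(M_j)$ is at most $\beta d\,p\beta_*^d=o(1)$. The same holds for $\mathcal S(M_{j'})$, by symmetry. Every other $w\in\mathcal S$ has $\mu_w=\beta^2$, and $p|\mathcal S|=o(1)$. So $p\sum_{w\in\mathcal S}\mu_w=o(1)$, and (14) gives
$$
E[\Lambda_j\Lambda_{j'}]\le2\beta^{|M_j\cap M_{j'}|}. \tag{15}
$$

First consider the pairs with $M_j\cap M_{j'}\ne\emptyset$. We have $j'\in R_i$ and $M_{j'}\subseteq N_{j'}$. For fixed $j$, the sum of (15) over these $j'$ is therefore at most $2g(i,M_j)/p\lesssim\beta^d$.

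Next consider the pairs with $M_j\cap M_{j'}=\emptyset$. Let $\mathcal T\subseteq\mathcal S$ index the columns that meet both sets, and let $\Omega$ be the event $V_{\mathcal T}\ne0$. Given $\Omega^c$, the nonnegative variables $\Lambda_j$ and $\Lambda_{j'}$ are independent. Hence, by (14) and (15),
$$
\operatorname{Cov}(\Lambda_j,\Lambda_{j'})\le E[\Lambda_j\Lambda_{j'};\Omega]+\Pr\{\Omega\}E[\Lambda_j\Lambda_{j'}]\le4p\sum_{w\in\mathcal T}\mu_w .
$$
The total over these pairs is at most $4p\sum_w(a_w+a_w')^2$. Here $a_w$ and $a_w'$ are the sums of $\beta^{|N_w\cap M_j|}$ over the $j\in F_i$ with $|N_w\cap M_j|=1$ and with $|N_w\cap M_j|\ge2$, respectively.

A row $i'$ lies in $M_j$ for at most $\beta^d$ indices $j\in F_i$. Indeed, all such $j$ belong to $R_i\cap R_{i'}$, and the goodness of any one of them gives $p|R_i\cap R_{i'}|\le\sigma$. Since $|N_w|\le KL$, it follows that
$$
a_w\lesssim\beta^d,\qquad a_w'\lesssim\beta^{2d}.
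$$
On the other hand, $p|R_{i'}|\le K$ and (12) give
$$
p\sum_wa_w\lesssim|F_i|,\qquad p\sum_wa_w'\lesssim|F_i|\sigma .
$$
So these pairs contribute $\lesssim|F_i|(\beta^d+p\beta^{3d})$. Since $p\beta^{2d}\le p\beta_*^d\le1$, we conclude that
$$
\operatorname{Var}A_i\lesssim|F_i|\beta^d. \tag{16}
$$

Finally, (2), (3), (13) and (16) yield
$$
\mathsf D\ge\sum_iI(Y_i;Y^{i-1})\gtrsim\sum_i|F_i|\frac{\sigma^2}{\beta^d}\gtrsim np\sigma .
$$
This contradiction completes the proof. ∎

The last lemma concerns mildly biased sources.

**Lemma 4.** *Suppose that $\theta\le\min\{1-2\pi,\Delta^4/4\}$, and put $G=I(p)-C_u$. Then every affine encoder satisfies $I(V;Y)\le mC_u+nG$.*

*Proof of Lemma 4:* An input with $E(-1)^X=x$ has mutual information $C_u+ax-\psi(x)$, where
$$
a=\tfrac12\big[D(W_0\|Q_u)-D(W_1\|Q_u)\big],\qquad
\psi(x)=E_{Q_u}\big[(1+xu)\ln(1+xu)-xu\big],
$$
and $u=(W_0-W_1)/(W_0+W_1)$. We have $0<a\le\frac12\ln2$ and $\psi'(1-2\pi)=a$. Pinsker's inequality gives $\psi(x)\ge\Delta^2x^2/2$.

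For $|z|\le1/2$, the bound $\ln(1+z)\le z-z^2/2+z^3/3$ implies $(1+\frac25z)\ln(1+z)\le z$. Hence $\psi(\theta)\le\frac35\theta\psi'(\theta)\le\frac35a\theta$, that is,
$$
G\ge\tfrac25a\theta. \tag{17}
$$

Let $U$ be the set of those $j$ for which some row equals $\{j\}$. Choose one such row for each $j\in U$, and let $Y'$ be the outputs of the chosen rows. Then $I(V;Y')\le|U|(C_u+G)$, because $I(1-p)\le C_u$.

The source symbols are independent given $Y'$. For $j\in U$, the covariance of $(-1)^{V_j}$ with the sign of $W_0-W_1$ at the corresponding output is $\pm(1-\theta^2)\Delta$. Therefore
$$
E\Big[E\big[(-1)^{V_j}\big|Y'\big]^2\Big]\ge\theta^2+(1-\theta^2)^2\Delta^2\ge\mu,\qquad \mu=0.9\Delta^2 .
$$

Let $Y''$ be the other outputs. With sums over the other rows,
$$
I(V;Y''|Y')\le\sum_iI(X_i;Y_i|Y'),
$$
$$
I(V;Y''|Y')\le(n-|U|)h+\sum_iI(X_i;Y_i|Y',V_{U^c}).
$$
Average these bounds with weights $1-G/h$ and $G/h$. It suffices to show that each row then contributes at most $C_u$. This is clear for an empty row.

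Consider a row of size $w\ge1$. The conditional mean of $(-1)^{X_i}$ has expectation at most $\theta^w$. Given $(Y',V_{U^c})$, it has second moment at least $\mu^{|R_i\cap U|}$. There are two cases.

- If $R_i\subseteq U$, the same second moment bound holds given $Y'$ alone. The row contributes at most $C_u+a\theta^w-\frac12\Delta^2\mu^w$.
- Otherwise $w\ge2$, by the definition of $U$. The row contributes at most $C_u+a\theta^w-\frac G{2h}\Delta^2\mu^{w-1}$.

Since $\theta\le\mu$, it is enough to check $w=1$ in the first case and $w=2$ in the second. The first check is $a\theta\le0.45\Delta^4$. By (17), the second follows from $5h\theta\le0.9\Delta^4$. Both hold because $\theta\le\Delta^4/4$ and $h\le\ln2$. ∎

The lemmas now combine into the main result.

**Theorem 1.** *Let $W$ be a binary-input discrete memoryless channel with a finite output alphabet and $C_u<C$, labeled so that $\pi<1/2$. Let the source be i.i.d. Bernoulli($p$).*

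*(i) For every $0<p<1/2$,*
$$
C_u<C_{\rm lin}(p)<C .
$$

*(ii) As $p\to0$, with $\kappa\in(0,1)$ given by (6),*
$$
C-C_{\rm lin}(p)=p^{\kappa+o(1)} .
$$

*(iii) If $0\le1-2p\le\min\{1-2\pi,\Delta^4/4\}$, then*
$$
C_{\rm lin}(p)=\frac{h(p)\,C_u}{h(p)+C_u-I(p)},
$$
*and this limit is approached by systematic encoders.*

*Proof:* Formula (4) can be written as
$$
\frac{hC_u}{C_{\rm lin}(p)}=h-\sup_\varphi\frac{I(V;Y)-mC_u}n. \tag{18}
$$

(i) A single row of size $n$, with $0<\theta^n<1-2\pi$, makes the ratio in (18) positive. Hence $C_{\rm lin}(p)>C_u$.

For the upper bound, apply Lemma 2(b) with $\delta=\delta_0$ to an arbitrary $\varphi$. Let $K_p$ denote constants depending on $W$ and $p$. In $\varphi'$, the number of columns of size at least two is at most $p^{-2}\sum_{i\ne i'}\rho_{ii'}^2\le K_p\mathcal E(\varphi)$. Every other column contributes at least $1/K_p$ to (11), because the supports of $W_0$ and $W_1$ intersect. Thus $n'\le K_p\mathcal E(\varphi)$, and so $n\le K_p\mathcal E(\varphi)$. By (5), $C_{\rm lin}(p)<C$.

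(ii) This follows from (5) and Lemmas 1 and 3.

(iii) By Lemma 4, the supremum in (18) equals $I(p)-C_u$ and is attained by the identity map. For this map, the construction in Proposition 2 is systematic. ∎

Either term of (6) can be the smaller one. For the Z-channel with crossover probability $1/2$, we have $\pi=2/5$, $C=\ln(5/4)$, $\beta=17/16$ and $\kappa_2>1$, so
$$
\kappa=1-\frac{\ln5\,\ln(17/16)}{2\ln(5/4)}\approx0.781 .
$$
For the binary channel with $W_0(1)=0.001$ and $W_1(1)=0.1$, numerical evaluation gives $\kappa_1\approx0.71$ and $\kappa_2\approx0.53$.

For the Z-channel with crossover probability $0.1$, part (iii) covers the whole interval from $p=\pi\approx0.456$ to $p=1/2$. This includes the source that already has the optimal input distribution.

Since linear codes are defined in [4] over finite abelian groups, we finally ask whether the gap always vanishes as $p\to0$. Let the channel input alphabet be a finite abelian group $\mathcal X$ of exponent $N$, and regard the source letters $0$ and $1$ as elements of $\mathbb Z_N$. The affine encoders are then the maps $v\mapsto b+\sum_jv_jf_j$ with $b,f_j\in\mathcal X^m$. A *compound Poisson* variable on $\mathcal X$ is the sum of a Poisson number of i.i.d. jumps.

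**Theorem 2.** *For the Bernoulli($p$) source and any discrete memoryless channel with input group $\mathcal X$, a finite output alphabet and positive capacity,*
$$
\lim_{p\to0}C_{\rm lin}(p)=\sup\{I(X;Y): X\text{ is a translate of a compound Poisson variable}\}.
$$

*Proof:* Each channel input has the form $b_i+\sum_{x\in\mathcal X}B_xx$, with independent binomial variables $B_x$ of success probability $p$. Such a variable is within total variation $p$ of the Poisson variable with the same mean [18]. Fano's inequality and the continuity of mutual information give the upper bound.

For the lower bound, fix an input $b_0+\xi_1$, where $\xi_t$ is now a compound Poisson process of some rate $\lambda$. Let $I_*>0$ be its mutual information. By continuity, we may assume that the jump law has full support. Use the layered code of Lemma 1, with an independent jump in place of each entry one, the offset $b_0$, and enough layers for $m=\lfloor(1+\epsilon)nh/I_*\rfloor$ rows.

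The derivation of (8) is unchanged, with $I_*$ in place of $C$ and the present output law in place of $Q$. The convexity in Proposition 4 gives $J(t)\le tI_*$. Fix $\tau,\zeta>0$. For small $p$, McDiarmid's inequality shows as before that w.h.p. $\iota(A)\le m(tI_*+\zeta)$ whenever $t<1-\tau$. So (8) is at most
$$
(1+2e)^k\exp\{-\tau\epsilon nh+\zeta m+o(n)\},
$$
which tends to zero if $\zeta$ and then $p$ are small.

Hence w.h.p. the most likely word of weight $k$ is within distance $3\tau np$ of $V$. For small $p$ and large $n$, some code therefore has $\mathsf H\le nh(3\tau p)+o(n)\le4\tau nh$. Formula (4) remains valid, because two distinct source words differ by $\pm1$ in some position, so that a uniformly random affine map gives them independent uniform codewords. Letting $\tau,\epsilon\to0$ in (4) completes the proof. ∎

On $\mathrm{GF}(2)$, every distribution is a limit of translated compound Poisson laws. On $\mathrm{GF}(3)$, such a limit is a point mass or has full support. Consider the ternary channel that transmits $0$ and $1$ without error and turns $2$ into a fair bit. Its only optimal input is uniform on $\{0,1\}$, so its gap stays positive even as $p\to0$.

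## IV. Conclusions and Discussion

We have studied the scheme of [4] with the quantization removed and the offset chosen freely. For Bernoulli sources and binary-input discrete memoryless channels with $C_u<C$, the conclusion is that *the bias of the source always recovers part of the gain of the quantization, never all of it, and all but a fraction $p^{\kappa+o(1)}$ of it as $p\to0$.* The two terms of $\kappa$ have different origins. The output bias forces the columns to have average size about $\nu\ln(1/p)$. Columns of this size are long enough to make the outputs dependent, which gives $\kappa_1$, and short enough to leave isolated source symbols uncertain, which gives $\kappa_2$. For binary inputs the whole gain at stake is below six percent of capacity [16], but for the larger alphabets of Theorem 2 it can be much greater.

Several questions remain open. For intermediate $p$ we have only the multi-letter formula (4), and we do not know where systematic encoders cease to be optimal. The converse for $\kappa_1$ uses $\pi\ge1/e$ through Proposition 3, so it does not extend directly to channels with a cost constraint. Finally, all results assume optimal decoding, and we do not know whether the same exponent can be attained by an efficient decoder.
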